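# Modes Go with the Flow: A Short Proof of the Mode-Tracking ODE

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the mode-tracking theorem of Karczewski, Heinonen and Garg, which describes the mode of the denoising distribution of a diffusion model by an ODE. The denoising log-density satisfies a first-order transport equation, and the ODE is the gradient of that equation at the mode. The proof needs neither an evolution equation for the score nor a change of variables. It covers the full statement, including singular Hessians and the terminal condition, and it extends to non-linear drift.

## 1 Introduction

Recently, Karczewski et al. (2025) found that the densest regions of image diffusion models contain cartoons and blurred pictures. Their sampler comes from their main theorem (Theorem 5), an ODE for the mode of the denoising distribution $p(x_s\mid x_t)$. The ODE consists of the drift of the reverse SDE and one third-order correction. In their proof, this form appears only after a long calculation in which the score and the Gaussian transition kernel are differentiated separately and then recombined. This raises a question: can the form be seen directly?

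First, we keep the two factors together. Their product, the denoising density, is carried by an explicit velocity field $v$.

Then we take one gradient at the mode. There, $v$ equals the reverse drift, and $\nabla\operatorname{div}v$ supplies the correction.

Both ingredients are classical (Section 5). Our contribution is the observation that together they reduce the theorem to a few lines.

> **Summary**
>
> - The denoising density is carried by a flow: Lemma 1, proved in Appendix C.
> - The mode-tracking ODE follows by taking a gradient: Theorem 1, proved in Appendix D.
> - The same argument applies to non-linear drift: Corollary 1.

## 2 Denoising in SDE models

We work in $\mathbb R^D$ with the forward process of Song et al. (2021),

$$
dx_s=F_s(x_s)\,ds+g(s)\,dW_s,\qquad F_s(y)=f(s)y,\qquad x_0\sim p_0. \tag{1}
$$

The schedule $(\alpha_s,\sigma_s)$ determines $e^{\lambda_s}=\alpha_s^2/\sigma_s^2$, $f=\frac{d}{ds}\log\alpha_s$ and $g^2=-\sigma_s^2\frac{d\lambda_s}{ds}$. We write $p_s$ for the density of $x_s$, and

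$$
b_s=F_s-g^2(s)\nabla\log p_s
$$

for the drift of the reverse SDE (Anderson, 1982). Our assumptions are listed in Appendix A.

### 2.1 Denoising density

Fix $t\in(0,T]$ and $x_t\in\mathbb R^D$. For $s<t$, let $k_s(y)=p_{t|s}(x_t\mid y)$ be the forward transition density. By Bayes' rule, the denoising density is

$$
q_s(y):=p_{s|t}(y\mid x_t)=\frac{p_s(y)\,k_s(y)}{p_t(x_t)}. \tag{2}
$$

We use two textbook facts, both verified in Appendix B. The first is that the transition density is Gaussian:

$$
\log k_s(y)=c(s)-\frac{\psi(s)}2\Big\|y-\frac{\alpha_s}{\alpha_t}x_t\Big\|^2,
\qquad
\psi(s)=\frac{1}{\alpha_s^2(e^{-\lambda_t}-e^{-\lambda_s})}=\frac1{\sigma_s^2}\frac{e^{\lambda_t}}{e^{\lambda_s}-e^{\lambda_t}}, \tag{3}
$$

where $c(s)$ does not depend on $y$. The second is that $p$ and $k$ solve the forward and backward Kolmogorov equations for $0<s<t$:

$$
\partial_sp=-\operatorname{div}(pF)+\tfrac12g^2\Delta p,
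\qquad
\partial_sk=-F\cdot\nabla k-\tfrac12g^2\Delta k. \tag{4}
$$

### 2.2 Denoising flow

The two Laplacians in (4) have opposite signs, so in the product $pk$ they combine into a divergence.

**Lemma 1 (Denoising flow).** *For $0<s<t$,*

$$
\partial_sq+\operatorname{div}(qv)=0,
\qquad\text{where}\qquad
v=F-\tfrac12g^2\big(\nabla\log p-\nabla\log k\big). \tag{5}
$$

The proof (Appendix C) is the product rule. The field $v$ is the current velocity of Nelson (1967) for the process conditioned on $x_t$.

## 3 Mode tracking

### 3.1 Linear drift

We now state the theorem, in both of the forms given by its authors.

**Theorem 1 (Mode-tracking ODE; Karczewski et al., 2025, Theorem 5).** *Fix $t\in(0,T]$ and $x_t\in\mathbb R^D$. Suppose that $s\mapsto y_s$ is continuously differentiable on $[0,t)$ and that each $y_s$ maximizes $q_s$. Put $A(s,y)=\nabla^2\log p_s(y)-\psi(s)I_D$. Then $y_t:=\lim_{s\uparrow t}y_s=x_t$, and for $0\le s<t$,*

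$$
A(s,y_s)\big(\dot y_s-b_s(y_s)\big)=-\tfrac12g^2(s)\,\nabla\Delta\log p_s(y_s). \tag{6}
$$

*Thus, wherever $A(s,y_s)$ is invertible,*

$$
\dot y_s=f(s)y_s-g^2(s)\nabla\log p_s(y_s)-\tfrac12g^2(s)\,A(s,y_s)^{-1}\nabla\Delta\log p_s(y_s). \tag{7}
$$

*The endpoint $y_0$ of this trajectory maximizes $p(x_0\mid x_t)$.*

The proof (Appendix D) divides (5) by $q$ and takes the gradient at $y_s$.

> At the mode, $\nabla\log k=-\nabla\log p$, so the flow velocity $v$ is the reverse drift. The only part of $\operatorname{div}v$ that varies in space is $-\frac12g^2\Delta\log p$, and its gradient is the right side of (6).

### 3.2 Non-linear drift

Karczewski et al. (2025, Appendix R) list linearity of the drift as a limitation, because their calculation depends on the Gaussian kernel. In our proof, linearity serves only to simplify the final formula.

**Corollary 1 (Mode tracking with non-linear drift).** *Let the drift $F_s$ in (1) be any smooth vector field. Assume that $p$ and $k$ are positive solutions of (4) that are regular in the sense of Appendix A. Then every differentiable curve of critical points of $q_s$, $0<s<t$, satisfies*

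$$
(\nabla^2\log q)\,(\dot y_s-b)=\nabla\operatorname{div}F-\tfrac12g^2\,\nabla\Delta(\log p-\log k), \tag{8}
$$

*with all fields evaluated at $(s,y_s)$.*

The proof is also in Appendix D.

## 4 Discussion

**What has been removed.** The original proof (Karczewski et al., 2025, Appendix H) has seventeen displayed equations. It derives an evolution equation for the score and differentiates four auxiliary functions of the schedule. It then eliminates $x_t$ using stationarity, and cancels and regroups terms until the factor $A(\dot y_s-b)$ appears.

Our calculation consists of equations (10)–(12). The one additional standard fact it uses is the backward equation in (4), which is a chain rule applied to the Gaussian kernel. The factor $A(\dot y_s-v)$ is present as soon as the gradient is taken.

**Comparison with rescaling.** The original method can be shortened by rescaling space and time so that $p$ solves the heat equation, the setting of Pesme et al. (2025) and Lagier et al. (2026). That is the shortest alternative we know. It still requires deriving the non-linear equation for the score, substituting it, factoring the result, and converting the velocity and three orders of derivatives back to the original variables. Our proof has none of these steps.

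**Invertibility.** The source assumes invertibility of $A$ in (7), and gives (6) for the general case. The distinction is needed: Appendix E exhibits a smooth curve of modes with $A(0,y_0)=0$.

**The ODE determines the curve.** Although $\psi(s)\to\infty$ as $s\uparrow t$, the matrix $A^{-1}=-\psi^{-1}(I_D-\psi^{-1}\nabla^2\log p_s)^{-1}$ extends by zero to $s=t$. If $A$ is invertible along the curve, the right side of (7) is therefore continuous and locally Lipschitz in $y$ near the graph of the curve over $(0,t]$. By uniqueness for ODEs, integrating (7) backwards from $x_t$ returns exactly this curve.

## 5 Related work

**Paths of maximizers.** Theorem 1 is due to Karczewski et al. (2025), and theirs is the only earlier proof of the full statement that we know. Pesme et al. (2025) derive a similar ODE for the minimizer of a fixed quadratic minus the logarithm of a Gaussian-smoothed density. Lagier et al. (2026, Appendix A.4) allow a quadratic weight that depends on the noise level. A velocity of the same shape appears in the study of the adhesion model by Liu and Pego (2025, Section 4.3).

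Following a critical point by differentiating its defining equation and inserting a PDE is a much older idea. Kushner (1967) used it for the conditional mode in filtering, Gibson (1968) for scalars mixed by a fluid, and Lindeberg (1992) for extrema in scale space. Equation (12) applies this idea to a continuity equation.

**Flows of conditioned diffusions.** Lemma 1 is classical. It belongs to the kinematics of Nelson (1967), and it is standard for Schrödinger bridges, whose densities are products of forward and backward solutions; see Conforti (2017, Lemma 3.2). Sutter et al. (2016, Appendix A) carry out the corresponding product calculation for smoothing densities. Written as $v=b+\frac12g^2\nabla\log q$, it is the probability-flow construction of Song et al. (2021), applied to the reverse SDE started at $x_t$.

## 6 Conclusion

The mode-tracking ODE follows from conservation of mass for the denoising distribution. The mode is carried by the flow, which gives the reverse drift. It also slips relative to the flow where compression is uneven, which gives the third-order term. Appendix F records the limitations that remain.

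## A Notation and assumptions

The operators $\nabla$, $\nabla^2$, $\operatorname{div}$ and $\Delta$ act on the space variable. The symbol $\partial_s$ is the time derivative at a fixed point, and $\dot y_s=dy_s/ds$, taken from the right at $s=0$. If $\sigma_0=0$, then $\psi(0)$ is given by its first expression in (3), with $e^{-\lambda_0}=0$.

We need only the following part of the setting of Karczewski et al. (2025).

1. The functions $f$ and $g$ are continuous on $[0,T]$, with $g^2>0$ and $\alpha_s>0$.
2. The data density $p_0$ is $C^3$. This is used only at $s=0$.

We call a function on $(0,t)\times\mathbb R^D$ *regular* if it and its time derivative have jointly continuous spatial derivatives of all orders. For such a function, $\partial_s$ commutes with $\nabla$ and the gradient is jointly $C^1$. Products and logarithms of positive regular functions are regular.

## B Kolmogorov equations

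This appendix checks the standard facts quoted in Section 2.1.

**Transition density.** Let $\tau_s=e^{-\lambda_s}$, so that $\dot\tau_s=g^2(s)/\alpha_s^2$, and let $\gamma_\tau$ be the density of $\mathcal N(0,\tau I_D)$. Equation (1) says that $d(x_s/\alpha_s)=(g(s)/\alpha_s)\,dW_s$. Hence the transition density from $x$ at time $r$ to $z$ at time $u>r$ is

$$
K(r,x;u,z)=\alpha_u^{-D}\,\gamma_{\tau_u-\tau_r}\Big(\frac z{\alpha_u}-\frac x{\alpha_r}\Big). \tag{9}
$$

Since $k_s(y)=K(s,y;t,x_t)$, this gives (3).

**The two equations.** From $\partial_\tau\gamma_\tau=\frac12\Delta\gamma_\tau$ and $\dot\alpha=f\alpha$, the chain rule gives

$$
\partial_uK=-f(u)\big(DK+z\cdot\nabla_zK\big)+\tfrac12g^2(u)\Delta_zK,
\qquad
\partial_rK=-f(r)\,x\cdot\nabla_xK-\tfrac12g^2(r)\Delta_xK.
$$

The second identity is the equation for $k$ in (4). The first gives the equation for $p_s(y)=\int K(0,x;s,y)\,p_0(x)\,dx$. We may differentiate under the integral because each derivative of $\gamma_\tau$ is bounded, locally uniformly in $\tau>0$. These formulas also show that $p$ and $k$ are positive and regular.

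**Continuity at time zero.** As $s\downarrow0$, the derivatives of $p_s$ of order at most three converge locally uniformly to those of $p_0$. Indeed, by (9), $p_s$ is a convolution of $p_0$ with a Gaussian of vanishing variance, followed by a dilation that tends to the identity. Use a smooth cutoff to split $p_0$ into a compactly supported $C^3$ part and an integrable part that vanishes near the compact set under consideration. The convolution of the first part converges in $C^3$. The contribution of the second tends to zero, because every spatial derivative of $\gamma_\tau$ tends to zero uniformly outside any ball around the origin.

## C Proof of Lemma 1

*Proof.* By (4), the product rule, and $k\Delta p-p\Delta k=\operatorname{div}(k\nabla p-p\nabla k)$,

$$
\partial_s(pk)=-\operatorname{div}(pkF)+\tfrac12g^2\operatorname{div}(k\nabla p-p\nabla k)=-\operatorname{div}(pk\,v). \tag{10}
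$$

Divide by the constant $p_t(x_t)$. ∎

## D Proof of Theorem 1

*Proof.* **The ODE.** Let $0<s<t$ and $\ell=\log q$. Dividing (5) by $q$ gives

$$
\partial_s\ell+v\cdot\nabla\ell=-\operatorname{div}v. \tag{11}
$$

At the mode, $\nabla\ell_s(y_s)=0$. The gradient of (11) at $y_s$ is therefore $\partial_s\nabla\ell+(\nabla^2\ell)\,v=-\nabla\operatorname{div}v$. Differentiating $\nabla\ell_s(y_s)=0$ in $s$ gives $\partial_s\nabla\ell+(\nabla^2\ell)\,\dot y_s=0$. Subtracting,

$$
(\nabla^2\ell)\,(\dot y_s-v)=\nabla\operatorname{div}v\qquad\text{at }(s,y_s). \tag{12}
$$

This is (6), term by term:

- $\nabla^2\ell=A$, by (2) and (3).
- $v=b$ at $y_s$, because $\nabla\log k=-\nabla\log p$ there.
- $\nabla\operatorname{div}v=-\frac12g^2\nabla\Delta\log p$, because $F$ and $\nabla\log k$ are affine in $y$.

Where $A$ is invertible, multiplying by $A^{-1}$ gives (7).

**The endpoint $s=t$.** Put $m_s=(\alpha_s/\alpha_t)x_t$. By (2) and (3), the inequality $q_s(y_s)\ge q_s(m_s)$ reads

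$$
\tfrac12\psi(s)\,\|y_s-m_s\|^2\le\log p_s(y_s)-\log p_s(m_s).
$$

The right side is bounded above as $s\uparrow t$, since $p_s\le\big(2\pi\alpha_s^2(\tau_s-\tau_0)\big)^{-D/2}$ by (9) and $p_s(m_s)\to p_t(x_t)>0$. Because $\psi(s)\to\infty$ and $m_s\to x_t$, we get $y_s\to x_t$.

**The endpoint $s=0$.** The point $y_0$ maximizes $q_0=p_{0|t}(\cdot\mid x_t)$ by hypothesis, so $p_0(y_0)>0$. By Appendix B, both sides of (6) are continuous as $s\downarrow0$. Hence (6) holds at $s=0$, and so does (7) if $A(0,y_0)$ is invertible. ∎

*Proof of Corollary 1.* Equations (10)–(12) and the identity $v_s(y_s)=b_s(y_s)$ use only (2), (4) and $\nabla\ell_s(y_s)=0$. Inserting the definition of $v$ into the right side of (12) gives (8). ∎

## E A mode with singular Hessian

Take $D=1$, $\alpha_s=1$, $\sigma_s^2=s$, $t=\frac12$, $x_t=0$ and $p_0=\frac12\mathcal N(-1,\frac12)+\frac12\mathcal N(1,\frac12)$. With $\nu=s+\frac12$, we have $\log p_s(y)=-y^2/(2\nu)+\log\cosh(y/\nu)$ up to a constant, and $\psi(s)=1/(1-\nu)$. Therefore

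$$
A(s,y)=\frac{1}{\nu^2\cosh^2(y/\nu)}-\frac1{\nu(1-\nu)}\le A(s,0)=-\frac{2s}{\nu^2(1-\nu)}\le0.
$$

Each $\log q_s$ is even and concave, so $y_s\equiv0$ is a smooth curve of modes. Since $A(0,0)=0$, only the form (6) is meaningful at $s=0$.

## F Limitations

**Existence of the curve.** As in the original theorem, a smooth curve of modes is a hypothesis. The global mode can jump (Karczewski et al., 2025, Appendix J).

**Cost.** The new proof does not make (7) cheaper to evaluate. For non-linear drift, (8) also involves the transition density $k$, which usually has no closed form.
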